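# The Price of Truthfulness in Contextual Bandit Reverse Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A user routes $T$ queries among $M$ providers and learns their quality from the rewards she observes. Each provider has one private cost and bids once. The usual route to truthfulness is to find a monotone version of a good learning algorithm. We show that such a version need not exist, and we determine the worst-case loss.

Consider the classes of environments that can be learned with regret $R$ when incentives are ignored. For $M\ge2$ and $6M\log_2T\le R\le T/(320M)$, the optimal regret of a mechanism that is truthful in expectation is $\Theta((MR)^{1/3}T^{2/3})$, in the worst case over such classes and cost distributions. The upper bound needs a single run of the learner. If truthfulness must hold for every reward realization, or after every round, a two-provider class with $R=2$ forces linear regret. With one provider and truthfulness after every round, the worst-case regret is $\sqrt{RT}$ up to a logarithmic factor, for $36\ln T\le R\le T/32$.

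A gap already appears with one provider, Bernoulli rewards and linear means, in a dimension that grows with $T$. One such class can be learned with regret $\sqrt T$, while every truthful mechanism has regret $\Omega(T^{2/3}/\log T)$. All our hard classes are non-stationary.

## 1 Introduction

A user who buys answers from competing large language model (LLM) providers lacks two kinds of information. She does not know which model suits which query, and she does not know what the providers' services cost to supply. Patra, Damle, Padala and Gujar [1] model this as a reverse auction with a contextual multi-armed bandit (MAB) inside it. They follow the method of Babaioff, Kleinberg and Slivkins [2]. First, modify a learner so that a higher bid never brings a provider more queries, a property called *monotonicity*. Then obtain payments by resampling the bids.

This method has worked well. For both stochastic bandits [2] and adversarial bandits [3], monotone rules match the unconstrained minimax regret up to logarithmic factors. The classical $T^{2/3}$ lower bounds [4, 5] come from the difficulty of computing payments, which resampling removes. It is therefore natural to expect that truthfulness is essentially free when every provider has a single private parameter.

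**Our Goal.** We test this expectation. If some algorithm learns a procurement problem with regret $R$, what regret can a truthful mechanism guarantee on the same problem?

**Challenges.** A lower bound must cover randomized mechanisms that know the class of environments and need to be truthful only in expectation over the whole horizon. Such a mechanism can repair a violation of monotonicity by giving a provider some useless queries at the end. A polynomial gap therefore requires many repairs whose costs add up. An upper bound has a different difficulty: an arbitrary learner may fail if we restart it or override even one of its choices.

**Our Approach.** Our hard instances offer information early that becomes useful later, and different bids need different information. Acquiring it creates a small violation of monotonicity between each pair of neighboring bids. We show that the repairs accumulate along the range of bids. For the upper bounds, we perturb the bids once and pad the end of the horizon. With one provider, we instead run nested copies of the learner.

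**Our Contributions.** **First,** we show that monotonicity can raise the minimax regret polynomially in the linear reward model of [1] (Theorem 3). To our knowledge, this is the first such separation for single-parameter bandit mechanisms that may use arbitrary randomization. **Second,** we determine the worst-case regret for several providers up to an absolute constant (Theorems 1 and 4). **Third,** we show that the stronger incentive requirements of [1] can make an easy two-provider problem unlearnable (Theorem 5). With one provider they can always be met with regret $O(\sqrt{RT})$ (Theorem 2). **Last,** we bound the user's actual loss of utility against the optimal auction.

The table gives the worst case over classes and cost distributions. The admissible ranges of $R$ appear in the theorems. The last column assumes individual rationality and virtual costs with bounded densities.

| Providers | Truthfulness | Regret at the worst bid | User's expected loss |
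|---|---|---|---|
| $M\ge2$ | in expectation | $\Theta((MR)^{1/3}T^{2/3})$ | $\Omega(\sqrt{MRT})$, $O(M\sqrt{RT})$ |
| $M=2$ | anytime, or ex post | $\Theta(T)$ | $\Theta(T)$ |
| $M=1$ | anytime | $\tilde\Theta(\sqrt{RT})$ | $\tilde\Theta(R^{2/3}T^{1/3})$ |
| $M=1$ | in expectation | $\tilde\Omega(R^{2/3}T^{1/3})$, $O(\sqrt{RT})$ | $O(R^{2/3}T^{1/3})$ |

## 2 Related Work

**MABs and Mechanism Design.** Deterministic ex-post truthful MAB auctions have regret $\Omega(T^{2/3})$ [4, 5]. Resampling reduces the randomized problem to the design of monotone rules [2], which Slivkins [6] posed as a learning problem in its own right. Hu and Simchi-Levi [3] recently solved the adversarial case. Other negative results concern several private parameters per agent [7], or a regret that also counts errors in VCG payments [8].

**Contextual Auctions.** Abhishek, Jain and Gujar [9] and Patra et al. [1] propose variants of SupLinUCB for forward and reverse auctions. Chen, Feng and Zhao [10] identify two steps in the monotonicity proof of [1] that need further justification. We do not use that proof. They also prove a lower bound for procurement mechanisms that freeze their payments after exploration. Our lower bounds place no restriction on payments.

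**Black-Box Reductions.** Algorithm 1 combines two known ideas. Dughmi and Roughgarden [11] use random perturbations to obtain truthfulness, and Hartline and Lucier [12] repair a nearly monotone rule by adding a strictly monotone one. Lower bounds for black-box reductions [13, 14] limit the number of calls to an algorithm. Ours are information-theoretic and allow unlimited computation.

## 3 Preliminaries

### 3.1 Model

**Setup.** In round $t\le T$ the user sees a query $x_t$ and calls one provider $I_t\in[M]$, or nobody. If she calls $i$, she observes a reward in $[0,1]$ with mean $v_{i,t}$. An *environment* $E$ fixes the queries and the reward distributions. Rewards are independent across rounds. The user knows a class $\mathcal E$ that contains $E$. In the linear model of [1], $v_{i,t}=\theta_i^\top x_t$.

**Provider Costs and Bids.** Provider $i$ has a private cost $c_i\in[\underline c,\bar c]\subseteq[0,1]$ per call. It submits a bid $b_i$ from this interval before round 1. Costs are independent, with distribution functions $F_i$ and densities $f_i$. The virtual costs $\Psi_i(c)=c+F_i(c)/f_i(c)$ are continuous and strictly increasing, with values in a closed interval $Y\subseteq[0,1]$. We call $y_i=\Psi_i(b_i)$ the *price* of provider $i$.

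**Regret.** As in [1], the regret of an allocation rule at prices $y$ is
$$\mathrm{Reg}(E,y)=\sum_{t=1}^T\Big(\max\{0,\max_i(v_{i,t}-y_i)\}-\mathbb E[v_{I_t,t}-y_{I_t}]\Big),$$
where calling nobody is worth zero. Each summand lies in $[0,2]$. We write
$$\mathrm{Reg}^{\max}=\sup_{E\in\mathcal E,\;y}\mathrm{Reg}(E,y),\qquad \mathrm{Reg}^{\rm avg}=\sup_{E\in\mathcal E}\mathbb E_y\,\mathrm{Reg}(E,y),$$
where the expectation is over the prices of truthful providers. Taking $\Psi_i$ to be the identity gives welfare regret. Our bounds on $\mathrm{Reg}^{\max}$ apply to it as well.

A *learner with regret $R$* is an allocation rule $\mathcal{ALG}(y)$, measurable in $y$, with $\mathrm{Reg}(E,y)\le R$ for all $E\in\mathcal E$ and $y\in Y^M$. It need not respect incentives.

### 3.2 Truthfulness and the Optimal Reverse Auction

**Definition 1.** A mechanism is *truthful at time $t$ in $E$* if, for all $i$, $c_i$ and $b_{-i}$, the bid $c_i$ maximizes provider $i$'s expected payment minus cost over rounds $1,\dots,t$. The mechanism is

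- *truthful* if this holds at time $T$ in every $E\in\mathcal E$;
- *anytime truthful* if it holds at every time in every $E\in\mathcal E$;
- *ex-post truthful* if it holds at time $T$ for every query sequence and every table of rewards, in expectation over the mechanism's coins.

It is *individually rational* (IR) if a truthful provider's expected total utility is always nonnegative.

Truthfulness is the weakest of the three notions. Patra et al. ask for both strengthenings together.

The optimal reverse auction for known means calls a provider with the largest nonnegative $v_{i,t}-y_i$ [15, 1]. The user's utility is her reward minus her payments. The *loss* of a truthful mechanism is the supremum, over $E\in\mathcal E$, of her expected utility in that auction minus her expected utility in the mechanism.

We use three standard facts.

**Fact 1 (Monotonicity [15]).** If a mechanism is truthful at time $t$ in $E$, the expected number of calls to $i$ in rounds $1,\dots,t$ is nonincreasing in $y_i$.

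**Fact 2 (Virtual surplus [15]).** A truthful IR mechanism has loss at least $\mathrm{Reg}^{\rm avg}$. Equality holds if providers with cost $\bar c$ get zero utility.

**Fact 3 (Resampling [2]; see [7, Theorem 2.2]).** Suppose an allocation rule is monotone at time $T$ in every $E\in\mathcal E$, and let $\mu\in(0,1)$. Independently for each $i$, with probability $\mu$, replace $b_i$ by $\bar c-U_i^{1/(1-\mu)}(\bar c-b_i)$, where $U_i$ is uniform on $[0,1]$. Pay $b_i+(\bar c-b_i)/\mu$ per call if the bid was replaced, and $b_i$ per call otherwise. The resulting mechanism is truthful.

Fact 3 is the cited theorem applied to the values $\bar c-c_i$. Its payments are IR in every realization and give zero utility to cost $\bar c$. We take $\mu=1/(MT)$, which adds at most $2$ to the regret.

## 4 Our Approach

### 4.1 Any Number of Providers

A learner with small regret cannot allocate much more to a provider at a noticeably higher price. Averaging over a window of prices turns this into a bound on the upward slope of the allocation. Padding then cancels that slope.

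> **Algorithm 1: Smooth-and-Pad**, with parameter $\sigma>0$
>
> 1. Set $n=\lceil R/(2\sigma^2)\rceil$. If $Mn>T$, call nobody in any round.
> 2. If $|Y|<2\sigma$, let each $z_i$ be the midpoint of $Y$. Otherwise let $\bar y_i$ be the point of $[\min Y+\sigma,\max Y-\sigma]$ nearest to $y_i$, and draw the $z_i$ independently and uniformly from $[\bar y_i-\sigma,\bar y_i+\sigma]$.
> 3. Run $\mathcal{ALG}(z)$ for the first $T-Mn$ rounds.
> 4. Assign $n$ of the remaining rounds to each provider $i$. In each of them, call $i$ with probability $1-y_i$ and nobody otherwise.
>
> Obtain the mechanism by applying Fact 3 to this rule.

### 4.2 One Provider

With one provider, a single call can serve several copies of the learner at once.

> **Algorithm 2: Nested-Union**, with integer parameter $K\ge1$
>
> 1. Form a grid from the points $\max Y-k/K$, $0\le k<K$, that lie in $Y$. Give each grid point its own random seed.
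> 2. Run a copy of $\mathcal{ALG}(z)$ for every grid point $z\ge y$.
> 3. Call the provider whenever some copy asks to. Show the reward only to the copies that asked.
> 4. After a call, let $\tau_t$ be the largest grid point whose copy asked. Pay the largest bid whose price is at most $\tau_t$.

## 5 Theoretical Analysis

### 5.1 Upper Bounds

**Theorem 1.** Suppose $\mathcal E$ has a learner with regret $R$, where $1\le R\le T$. Then Smooth-and-Pad is truthful and IR. Moreover:

1. With $\sigma=(MR/T)^{1/3}$, it has $\mathrm{Reg}^{\max}=O((MR)^{1/3}T^{2/3})$.
2. If every price has density at most $\rho$, then with $\sigma=(R/(\rho T))^{1/4}$ its loss is $O(M\sqrt{\rho RT})$.

*Proof.* If $Mn>T$, the rule ignores the bids and has regret at most $T<Mn$. It then satisfies (1) and (2) below. So assume $Mn\le T$.

**Monotonicity.** This is clear if $|Y|<2\sigma$. Otherwise fix $E$, $i$ and $z_{-i}$. Let $a(u)$ be the expected number of calls to $i$ in Step 3 when $z_i=u$. Let $\ell_u(u')$ be the expected net value of that run when provider $i$ is charged at price $u'$. This is affine in $u'$ with slope $-a(u)$.

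Regret on a prefix of the rounds is at most $R$. Hence
$$\ell_u(u)\ge\ell_{u'}(u)-R,\qquad \ell_{u'}(u')\ge\ell_u(u')-R.$$
Adding gives $(u'-u)(a(u')-a(u))\le2R$. In particular, $a(u+\sigma)-a(u-\sigma)\le R/\sigma$.

Now raise $y_i$ to $y_i'$. The expected number of calls in Step 3 changes by
$$\frac1{2\sigma}\int_{\bar y_i}^{\bar y_i'}\big(a(u+\sigma)-a(u-\sigma)\big)\,du\le\frac{R}{2\sigma^2}(y_i'-y_i).$$
The expected number of calls in Step 4 falls by $n(y_i'-y_i)$. So the rule is monotone, and Fact 3 applies.

**Part (1).** We have $\|z-y\|_\infty\le2\sigma$. If a choice has one-round regret $\Delta_z$ at $z$ and $\Delta_y$ at $y$, then $\Delta_y\le\Delta_z+4\sigma$. Therefore
$$\mathrm{Reg}^{\max}\le R+4\sigma T+2Mn+2.\tag{1}$$
This proves the claim when $MR\le T$. Otherwise the trivial bound $2T$ suffices.

**Part (2).** If $\Delta_y>8\sigma$, then $\Delta_y\le2\Delta_z$. If $0<\Delta_y\le8\sigma$, the two best options at $y$ are within $8\sigma$ of each other. In that case some provider's net value is within $8\sigma$ of the best other option. By independence, this has probability at most $16\rho\sigma$ for each provider. Thus
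$$\mathrm{Reg}^{\rm avg}\le2R+128M\rho\sigma^2T+2Mn+2.\tag{2}$$
Substitute $\sigma$, note that $\rho\ge1$, and apply Fact 2. ∎

**Theorem 2.** Let $M=1$, and suppose $\mathcal E$ has a learner with regret $R$, where $0<R\le T$. Nested-Union is truthful and IR in each round, for every query sequence, reward table and choice of seeds. Moreover:

1. With $K=\lceil\sqrt{T/R}\,\rceil$, it has $\mathrm{Reg}^{\max}\le6\sqrt{RT}$.
2. If the price has density at most $\rho$, then with $K=\lceil(\rho T/R)^{1/3}\rceil$ its loss is at most $8\rho^{1/3}R^{2/3}T^{1/3}$.

*Proof.* Every running copy sees exactly what it would see alone. Define $\tau_t$ using all the copies, whether running or not, with $\tau_t=-\infty$ if none asks. This number does not depend on the bid. The provider is called exactly when $y\le\tau_t$, and in that case Step 4 computes $\tau_t$ correctly. Each round is therefore a take-it-or-leave-it offer that the bid cannot influence. This proves the incentive claims.

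Consider a round with mean $v$.

- If $v<y$ and the provider is called, a copy with $z\ge y$ asked. That copy incurs regret $z-v\ge y-v$.
- If $v>y+2/K$ and the provider is not called, a copy with $z\in[y,y+1/K]$ did not ask. It incurs regret $v-z\ge(v-y)/2$.

Every other mistake has $y<v\le y+2/K$. Hence
$$\mathrm{Reg}(E,y)\le2KR+\frac2K\,\big|\{t:\;y<v_{1,t}\le y+2/K\}\big|.$$
The last term is at most $2T/K$, and its mean over $y$ is at most $4\rho T/K^2$. Substitute $K$ and use Fact 2. ∎

### 5.2 A Lower Bound with Linear Rewards

All our lower bounds use costs uniform on $[1/2,13/24]$. Then $\Psi_i(c)=2c-1/2$, and prices are uniform on $Y=[1/2,7/12]$.

Given $0<D\le1/12$ and an integer $K\ge2$, set
$$\varepsilon=D/K,\qquad\beta_k=\tfrac12+D-(k-\tfrac12)\varepsilon\quad(k\in[K]).$$
*Cell* $k$ is the interval $\beta_k\pm\varepsilon/2$, and its *core* is $\beta_k\pm\varepsilon/4$. Prices decrease as $k$ increases. When $D=1/12$, the cells cover $Y$ and each core has probability $1/(2K)$.

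**Theorem 3.** Let $M=1$ and $36\ln T\le R\le T/32$. Each statement below holds for some class that has linear means, Bernoulli rewards and a learner with regret $R$.

1. Every anytime truthful mechanism has $\mathrm{Reg}^{\max}=\Omega(\sqrt{RT}/\log T)$.
2. If also $R\ge36T^{1/4}\ln T$, every truthful mechanism has $\mathrm{Reg}^{\max}=\Omega(R^{2/3}T^{1/3}/\log T)$.
3. Every anytime truthful IR mechanism has loss $\Omega(R^{2/3}T^{1/3}/\log T)$. Here the query sequence is fixed and known.

**Construction.** We choose $D$ and $K$ later, with $RD\ge3\ln T$. Let $d=\lfloor RD/(3\ln T)\rfloor$. The parameter is $\theta=(1,s)$, where $s\in\{-1,1\}^{K\times d}$ is unknown. Write $\mathbf e_0$ and $\mathbf e_{kj}$ for the coordinate vectors.

- *Trial block* $k$ contains, for each $j\in[d]$, $\lambda=\lceil\ln T/(2D^2)\rceil$ copies of the query $(\frac12-2D)\mathbf e_0+D\mathbf e_{kj}$.
- *Deployment block* $k$ contains, for each $j\in[d]$, $m=\lfloor1/(24\varepsilon^2)\rfloor$ copies of the query $\beta_k\mathbf e_0+\frac\varepsilon2\mathbf e_{kj}$.

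A schedule uses each block at most once and is filled to length $T$ with zero queries. Deployment block $k$ appears only after trial block $k$. At any price in $Y$, a trial call incurs regret at least $D$, and a call on a zero query incurs regret at least $1/2$.

The trial blocks together have at most $KR/(3D)$ rounds. A deployment block has at most $K^2R/(72D)$ rounds. So the blocks occupy at most $K^2R/(3D)$ rounds if there is one deployment block, and at most $K^3R/(3D)$ if all are present.

**The learner.** At a price above all cells, it never calls. At a price in cell $k$, it calls throughout trial block $k$ and in no other trial block. By Hoeffding's inequality, it estimates each $s_{kj}$ with error probability at most $1/T$. It uses these estimates in deployment block $k$. In deployment block $l\ne k$ it calls exactly when $l<k$, which is optimal. It skips zero queries. Its regret is at most
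$$4D\lambda d+1\le3d\ln T/D\le R.$$

From now on, expectations include a uniformly random $s$. Put
$$G=\frac d{24D^2},\qquad\Lambda=\frac d\varepsilon\ge\frac{KR}{6\ln T},$$
so that $DKG=\Lambda/24$.

**Lemma 1.** Let $y$ lie in core $k$, and let the schedule contain deployment block $k$. If a rule makes $g$ calls in trial block $k$ in expectation, its expected regret in deployment block $k$ is at least $\frac\Lambda{400}(1-g/G)_+$.

*Proof.* We use Assouad's method. Fix $j$ and all signs except $s_{kj}$. Let $\bar g$ be the expected number of calls on trial query $(k,j)$, averaged over that sign.

Bernoulli laws with means $p,q\in[1/4,3/4]$ have Kullback–Leibler divergence at most $6(p-q)^2$. Apply the chain rule [16, Lemma 15.1] under the sign with fewer expected trial calls. The two laws of the interaction have divergence
$$\mathrm{KL}\le24D^2\bar g+6\varepsilon^2m\le24D^2\bar g+\tfrac14.$$
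By Pinsker's inequality, their total variation distance is at most $\sqrt{\mathrm{KL}/2}\le\frac14+\mathrm{KL}/2$. On each copy of deployment query $(k,j)$, the rule therefore errs with average probability at least $\frac14(1-24D^2\bar g)$.

Each error costs at least $\varepsilon/4$. Averaging over the other signs and summing over $j$ gives regret at least $\frac{m\varepsilon}{16}(d-24D^2g)$. Finally, $m\ge1/(25\varepsilon^2)$ because $\varepsilon\le1/24$. ∎

*Proof of Theorem 3.* Every schedule below begins with trial blocks $1,2,\dots$ in order. Let $g_k(y)$ be the expected number of calls in trial block $k$, and let $A_k(y)=\sum_{l\le k}g_l(y)$. These numbers do not depend on what follows block $k$.

For Parts (1) and (2), the class has two schedules for each $k$. Both begin with trial blocks $1,\dots,k$. One continues with deployment block $k$, and the other has only zero queries afterward.

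Write $\Gamma=\mathrm{Reg}^{\max}$ and suppose that $\Gamma<\Lambda/800$. Lemma 1 gives $g_k(\beta_k)>G/2$ for every $k$.

**Part (1).** Take $D=1/12$ and $K=\lfloor\sqrt{T/(4R)}\rfloor$. The schedules fit in $T$ rounds. Fact 1, applied at the end of trial block $k-1$, gives
$$A_k(\beta_k)=A_{k-1}(\beta_k)+g_k(\beta_k)\ge A_{k-1}(\beta_{k-1})+G/2.$$
Thus $A_K(\beta_K)\ge KG/2$. These calls incur regret at least $\Lambda/48$, a contradiction. Hence $\Gamma\ge\Lambda/800$.

**Part (2).** Take $K=\lfloor(T/(4R))^{1/3}\rfloor$ and $D=1/(12K)$. The schedules fit, and $RD\ge3\ln T$ because $K\le T^{1/4}$.

Consider the schedule with only zero queries after trial block $k-1$. At price $\beta_k$, the mechanism makes at most $2\Gamma$ expected calls on those queries. Fact 1 at time $T$ therefore gives
$$A_{k-1}(\beta_k)+2\Gamma\ge A_{k-1}(\beta_{k-1}).$$
Here $\Lambda=2G$, so $2\Gamma<G/4$. It follows that $A_k(\beta_k)\ge A_{k-1}(\beta_{k-1})+G/4$. The regret at $\beta_K$ is then at least $DKG/4=\Lambda/96$, again a contradiction.

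**Part (3).** Take $D=1/12$ and $K=\lfloor(T/(4R))^{1/3}\rfloor$. Use a single schedule, with all trial blocks followed by all deployment blocks.

Fix $u\in[-\varepsilon/4,\varepsilon/4]$ and let $\gamma_k=\min\{1,g_k(\beta_k+u)/G\}$. As in Part (1), $A_k(\beta_k+u)\ge G\sum_{l\le k}\gamma_l$. Together with Lemma 1, this shows that the regrets at the $K$ prices $\beta_k+u$ sum to at least
$$\sum_{l=1}^K\Big(\frac\Lambda{400}(1-\gamma_l)+\frac{K-l+1}{K}\cdot\frac\Lambda{24}\gamma_l\Big)\ge\frac K2\cdot\frac\Lambda{400}.$$
For the inequality, keep only the terms with $l\le\lceil K/2\rceil$. Averaging over $u$ gives $\mathrm{Reg}^{\rm avg}\ge\Lambda/1600$. Fact 2 completes the proof. ∎

These classes restrict both the parameter and the query sequence, and their dimension $1+Kd$ can be polynomial in $T$. Theorem 3 is therefore consistent with dimension-dependent bounds for the full linear class.

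### 5.3 A Tight Lower Bound for Several Providers

With two providers, seeing one answer means missing the other. We use this to make the choice of information irreversible. We then hide from the mechanism whether its choice caused a violation of monotonicity.

**Theorem 4.** Let $M\ge2$ and $6M\log_2T\le R\le T/(320M)$. Each statement below holds for some class that has a learner with regret $R$.

1. Every truthful mechanism has $\mathrm{Reg}^{\max}=\Omega((MR)^{1/3}T^{2/3})$.
2. Every truthful IR mechanism has loss $\Omega(\sqrt{MRT})$.

**Construction.** Take $D=1/12$, $K=2^h\ge2$ and $H=\lfloor T/(4M)\rfloor$. Let $\eta>0$ be a further parameter, and assume
$$Mh\le T/4,\qquad\eta\le\min\{1/20,1/K\},\qquad H\eta\ge4.\tag{3}$$
The horizon has a *pilot* of $Mh$ rounds, then $M$ *blocks* of $H$ rounds, and then a *final phase* of at least $T/2$ rounds. Before the final phase, a query reveals only the round number. All rewards not specified below are zero.

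*States.* A state is a point $w=(p,q)$ of $Q=[0.4,0.5]\times[0,0.1]$. It defines a law for a pair of bits, called the mark and the reward:
$$\Pr(1,1)=p,\quad\Pr(1,0)=q,\quad\Pr(0,1)=\tfrac12-p,\quad\Pr(0,0)=\tfrac12-q.$$
Write $|w|=p+q$. The mean reward is $v^+(w)\ge0.8$ given mark 1, and $v^-(w)\le0.2$ given mark 0.

*Blocks.* In block $i$, provider $i$ has Bernoulli rewards. Each round independently receives a type that fixes its mean. The block also has $K$ lists of marked rounds. There are two kinds of block.

- In a *plain* block with state $w$, a round is *high* with probability $|w|$ and *low* otherwise. The means are $v^+(w)$ and $v^-(w)$. Every list marks the high rounds.
- A *$j$-layered* block, for $1\le j<K$, uses $\delta_j=\eta(\beta_j,1-\beta_j)$ and a state with $w+\delta_j\in Q$. A round is high with probability $|w|$, *middle* with probability $\eta$, and low otherwise. The means are $v^+(w)$, $\beta_j$ and $v^-(w+\delta_j)$. Every list marks the high rounds. List $k$ also marks the middle rounds if $k\in S_j=\{j\}\cup\{j+2,\dots,K\}$.

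In a $j$-layered block, the pairs (mark in list $k$, reward) are independent across rounds, and their law is that of the state
$$w+\delta_j\mathbf 1\{k\in S_j\}.\tag{4}$$

*Final phase.* For every $(i,k)$, draw an independent uniform sign $s^{i,k}_t$ for each final round. The final phase is either empty, with all rewards zero, or a *contest* $(i,k)$. In that contest, provider $i$ has the deterministic reward $\beta_k+s_t^{i,k}\varepsilon/2$. The final queries announce which case holds.

*Pilot.* *Report* $(i,k)$ is the bit string made of list $k$ of block $i$ and the signs $s^{i,k}$. Split each report independently into $h$ shares, uniformly random subject to their XOR being the report.

The pilot rounds are indexed by $(i,l)\in[M]\times[h]$ in lexicographic order. In round $(i,l)$, provider $a\in\{1,2\}$ has a deterministic reward in $[0,1/4]$. Its binary digits encode the $l$-th shares of all reports $(i,k)$ for which the $l$-th bit of $k-1$ equals $a-1$.

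Let $k_i=k$ if the user's choices in rounds $(i,1),\dots,(i,h)$ spell out $k-1$ in this way. Let $k_i=\bot$ if they spell out no index. Building one $K$-way choice from binary choices is a familiar device from oblivious transfer [17].

For $\mathbf w\in Q^M$, we obtain three random environments:

- $\mathsf{Plain}(\mathbf w)$ has plain blocks with states $w_1,\dots,w_M$ and an empty final phase.
- $\mathsf{Contest}(\mathbf w,i,k)$ is the same, except that the final phase is contest $(i,k)$.
- $\mathsf{Layered}(\mathbf w,i,j)$ is the same as $\mathsf{Plain}(\mathbf w)$, except that block $i$ is $j$-layered.

Each draw of types, signs and shares is an environment in the sense of Section 3.

**Lemma 2.** Fix an allocation rule, prices $y$ and a provider $i$.

1. In all three random environments, $k_i$ has the same law, which does not depend on $w_i$. It is independent of the types in block $i$.
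2. On the event $k_i=k$, the interaction with $\mathsf{Layered}(\mathbf w,i,j)$ has the same law as the interaction with $\mathsf{Plain}$ when $w_i$ is replaced by $w_i+\delta_j\mathbf 1\{k\in S_j\}$.
3. In contest $(i,k)$, on the event $k_i\ne k$, each sign $s_t^{i,k}$ is uniform given the history before round $t$.

*Proof.* Any $h-1$ shares of a report are independent uniform strings, independent of the report. Among the reports $(i,\cdot)$, the user sees all the shares only of $(i,k_i)$. We may therefore generate every share she sees as a fresh uniform string, except the last share of that report. That share is generated after $k_i$ is fixed. This proves (1) and (3).

The rest of the interaction depends on block $i$ only through list $k_i$ and the rewards. So (4) proves (2) for $k\ne\bot$. For $k=\bot$, no list is seen, and the rewards are independent fair bits in every state. ∎

**Lemma 3.** Assume (3), and let $\mathcal E$ contain all plain and contest environments. Suppose that, under each $\mathsf{Layered}(\mathbf w,i,j)$, a rule is monotone at time $T$ in the drawn environment with probability at least $1-1/T$. Then
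$$\mathrm{Reg}^{\max}\ge10^{-6}\,T\min\{1/K,\eta K\},\qquad\mathrm{Reg}^{\rm avg}\ge10^{-6}\,T\min\{1/K^2,\eta K\}.$$

*Proof.* For a given $i$, let $\langle\cdot\rangle_k$ denote the average with $y_i$ uniform on core $k$ and the other prices uniform on $Y$. States are uniform on $Q$ unless we say otherwise.

**Case 1: $\langle\Pr(k_i=k)\rangle_k<3/4$ for some $i$ and $k$.** Consider contest $(i,k)$. When $k_i\ne k$, Lemma 2(3) shows that each final round has expected regret at least $\varepsilon/8$. The average regret on core $k$ is therefore at least
$$\frac14\cdot\frac T2\cdot\frac\varepsilon8=\frac T{768K}.$$
This bounds $\mathrm{Reg}^{\max}$ from below. The core has probability $1/(2K)$, so $\mathrm{Reg}^{\rm avg}\ge T/(1536K^2)$.

**Case 2: $\langle\Pr(k_i=k)\rangle_k\ge3/4$ for all $i$ and $k$.**

*Step 1: corrections cost regret.* In $\mathsf{Plain}(\mathbf w)$, let $N_i$ be the number of calls to $i$ over the whole horizon. Let $B_i$ be the number of high rounds in block $i$. Define
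$$e_i(y,k,\mathbf w)=\mathbb E[(N_i-B_i)\mathbf 1\{k_i=k\}],\qquad u_i(y)=\sum_{k\in[K]\cup\{\bot\}}\mathbb E_{\mathbf w}|e_i(y,k,\mathbf w)|.$$
The optimal policy calls $i$ exactly in the high rounds of block $i$. Each omitted call and each additional call contributes at least $1/5$ to the regret. Hence
$$\sum_i\mathbb E_y\,u_i(y)\le5\,\mathrm{Reg}^{\rm avg}.\tag{5}$$

*Step 2: corrections barely respond to a layer.* Let $\varphi_0$ be the symmetric triangular density on $[0,1/20]$. It has height $40$ and Lipschitz constant $1600$. Put $\varphi(p,q)=\varphi_0(p-0.4)\varphi_0(q)$. Both $\varphi$ and its translate by $\delta_j$ are supported in $Q$. The uniform density on $Q$ is $100$, and
$$\varphi\le16\cdot100,\qquad|\varphi(w-\delta_j)-\varphi(w)|\le640\eta\cdot100.\tag{6}$$

Fix $i$ and draw $w_i$ from $\varphi$. Let $\bar e(y)$ be the resulting mean of $\sum_ke_i(y,k,\mathbf w)$. By (6), $|\bar e(y)|\le16u_i(y)$.

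By Lemma 2(1), in $\mathsf{Plain}(\mathbf w)$ we have
$$\mathbb E[N_i\mathbf 1\{k_i=k\}]=H|w_i|\Pr(k_i=k)+e_i(y,k,\mathbf w).$$
By Lemma 2(2), the same formula holds in $\mathsf{Layered}(\mathbf w,i,j)$, with $w_i$ shifted by $\delta_j$ when $k\in S_j$.

Let $L_j(y)$ be the expected number of calls to $i$ in $\mathsf{Layered}(\mathbf w,i,j)$, averaged over the states. Sum over $k$, change variables in the shifted terms, and apply (6). This gives
$$\big|L_j(y)-H\,\mathbb E_\varphi|w_i|-H\eta\Pr(k_i\in S_j)-\bar e(y)\big|\le640\eta\,u_i(y).\tag{7}$$
The function $\bar e$ is the same for every $j$.

*Step 3: corrections accumulate.* Prices in core $j+1$ are lower than those in core $j$. The monotonicity assumption and $0\le N_i\le T$ give $\langle L_j\rangle_j\le\langle L_j\rangle_{j+1}+1$.

Since $j\in S_j$ and $j+1\notin S_j$, the hypothesis of Case 2 gives
$$\langle\Pr(k_i\in S_j)\rangle_j-\langle\Pr(k_i\in S_j)\rangle_{j+1}\ge\tfrac12.$$
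Combining these inequalities with (7) and $H\eta\ge4$ yields
$$\frac{H\eta}4\le\langle\bar e\rangle_{j+1}-\langle\bar e\rangle_j+640\eta\big(\langle u_i\rangle_j+\langle u_i\rangle_{j+1}\big).$$

Multiply by $\min\{j,K-j\}$ and sum over $1\le j<K$. These weights sum to $K^2/4$, are at most $K/2$, change by at most one at each step, and vanish at $j=0$ and $j=K$. Summation by parts gives
$$\frac{K^2H\eta}{16}\le(16+640\eta K)\sum_{k=1}^K\langle u_i\rangle_k\le656\cdot2K\,\mathbb E_y\,u_i(y).$$
Now sum over $i$, and use (5) and $MH\ge T/8$. We obtain $\mathrm{Reg}^{\max}\ge\mathrm{Reg}^{\rm avg}\ge10^{-6}\eta KT$. ∎

*Proof of Theorem 4.* Let $K$ be the largest power of two with $K^3\le T/(20MR)$ for Part (1), or with $K^4\le T/(20MR)$ for Part (2). In both cases $K\ge2$. Set $\eta=KMR/T$. Then $KR/8\le H\eta\le KR/4$, and (3) holds.

Let $\mathcal E$ consist of all plain and contest environments, together with the layered environments that have at most $2H\eta$ middle rounds. By the Chernoff bound, a layered draw lies outside $\mathcal E$ with probability at most
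$$e^{-H\eta/3}\le e^{-R/12}\le1/T.$$
By Fact 1, Lemma 3 applies to every truthful mechanism. Since $\eta KT=K^2MR$, the two choices of $K$ give the two claimed bounds. Part (2) also uses Fact 2.

It remains to give the learner. For each $i$, it collects the report $(i,k_i)$ for the cell that contains $y_i$. This costs at most $Mh\le R/6$ in total.

In block $i$, it calls provider $i$ exactly on the marked rounds. This is optimal on high and low rounds. On the middle rounds of a $j$-layered block, it is optimal unless $k_i\in\{j,j+1\}$. In those two cases $|y_i-\beta_j|\le3\varepsilon/2$, so the regret is at most $3\varepsilon H\eta\le R/16$.

In contest $(i,k)$, the learner knows the signs if $k=k_i$. Otherwise the optimal action does not depend on them. Its total regret is at most $R$. ∎

### 5.4 Stronger Notions of Truthfulness

**Theorem 5.** Let $M=2$ and $T\ge640$. There is a class that has a learner with regret $2$, on which every ex-post truthful mechanism and every anytime truthful mechanism has $\mathrm{Reg}^{\rm avg}=\Omega(T)$.

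*Proof.* Use the construction of Section 5.3 with $K=2$ and $\eta=1/20$. Condition (3) holds. Let $\mathcal E$ contain only the plain and contest environments. The learner above incurs regret only in the two pilot rounds.

An ex-post truthful mechanism is monotone for every reward table. It is therefore monotone in every layered environment, although these are outside $\mathcal E$. Lemma 3 gives the claim.

For an anytime truthful mechanism, consider round 1. Calling provider 1 yields report $(1,1)$, and calling provider 2 yields report $(1,2)$. Let $P_k$ be the average probability of calling provider 1 when $y_1$ lies in core $k$. Fact 1 at time 1 gives $P_1\le P_2$. Hence
$$\langle\Pr(k_1=1)\rangle_1+\langle\Pr(k_1=2)\rangle_2\le P_1+1-P_2\le1.$$
One of the two terms is at most $1/2$, so Case 1 in the proof of Lemma 3 applies. ∎

Thus Theorem 1 cannot be extended to either stronger notion. Combining Theorems 1 and 4 gives our main conclusion.

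**Corollary 1.** Let $M\ge2$ and $6M\log_2T\le R\le T/(320M)$. In the worst case over cost distributions and classes learnable with regret $R$, the minimax regret of truthful mechanisms is $\Theta((MR)^{1/3}T^{2/3})$. In particular, for fixed $M\ge2$ and $R=\sqrt T$, it is $\Theta(T^{5/6})$.

## 6 Conclusion

A single private parameter per provider does not make truthful learning free. When information must be acquired before it is needed, monotonicity can raise regret polynomially, even with linear means and Bernoulli noise. For several providers and the stated range of $R$, one perturbation of the bids followed by padding attains the best possible general guarantee.

**Future Work.** Theorems 4 and 5 use noiseless pilot rewards that carry many bits. We do not know the exact rate for several providers when every reward is Bernoulli. Two other gaps remain: the rate for one provider when truthfulness is required only at time $T$, and a factor of $\sqrt M$ in the user's loss. Finally, Algorithm 1 inherits the rare large payments of resampling, and it would be useful to remove them.
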